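# The price of an unknown disturbance in funnel tracking for linear non-minimum phase systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking for known linear systems with strict relative degree, no zeros on the imaginary axis and $n$ unstable zeros. A bounded disturbance acts on the unstable internal dynamics, which are assumed to be controllable and measured. For a system that starts on the reference trajectory, we compare two radii: that of the narrowest constant funnel which a causal controller can guarantee, and that of the narrowest one which can be guaranteed if the disturbance is known in advance. We construct systems for which the ratio is arbitrarily close to $2n-1$, even if nonlinear and time-varying controllers are allowed. For one output, one disturbance and real unstable zeros, the ratio never exceeds $2n-1$. For arbitrary unstable zeros and any number of outputs and disturbances, it is at most $Cn(1+\log n)^{7/2}$ with an absolute constant $C$.

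## 1. Introduction

We study how narrow a performance funnel can be when the unstable internal dynamics of a linear system are disturbed. Most of funnel control concerns minimum phase systems, see the survey [4]. Berger [1] treated non-minimum phase systems by redefining the output and the reference signal and then applying the controller of [2]. This approach was carried over to multibody systems in [3] and combined with a pre-compensator in [14].

The controller in [1] knows the future of the reference signal, but nothing about the disturbance. It relies on assumption (A3) of [1], which excludes the disturbance from the unstable internal dynamics. Enlarging the class of disturbances is the problem with which [1] closes. Without (A3), some error is unavoidable even for a *clairvoyant* controller, which knows the whole disturbance in advance. The best conceivable extension of [1] would achieve, without this knowledge, every funnel that a clairvoyant controller can guarantee.

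If errors and disturbances are measured by their energy, then causality indeed costs nothing in this problem. This is Nevanlinna–Pick interpolation in the form given by Sarason [16]. A funnel, however, constrains the peak of the error. Optimal linear controllers for the peak norm were obtained by Dahleh and Pearson [7]. Nonlinear controllers may do better [18], and they can be described by invariant sets [17].

Two earlier results are closest to ours. Dahleh and Shamma [8] bound the performance of nonlinear controllers from below by a Hankel-type quantity, which is attained in special cases. The clairvoyant radius is a lower bound of this kind. Boyd and Doyle [6] show that the peak gain of a linear system exceeds its energy gain by at most a factor linear in the order. Their result concerns neither nonlinear controllers nor the clairvoyant peak error. We are not aware of an earlier result on how the gap between the causal and the clairvoyant peak error grows with the number of zeros.

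In the present paper we determine this growth up to a logarithmic factor, and exactly in the scalar case with real zeros. For the systems of Section 1.1, started on the reference trajectory, let $\rho_0$ and $\rho_{\rm c}$ be the optimal worst-case radii of clairvoyant and causal controllers. We prove the following.

- For every $n$ there are systems with $n$ real unstable zeros for which $\rho_{\rm c}\ge 2n-1$, while $\rho_0$ is arbitrarily close to $1$ (Theorem 3.2).
- For one output, one disturbance and real unstable zeros, $\rho_{\rm c}\le(2n-1)\rho_0$ (Theorem 3.4).
- In general, $\rho_{\rm c}\le Cn(1+\log n)^{7/2}\rho_0$ (Theorem 4.5).

We use the following notation. The open left and right half-planes are $\mathbb C_-$ and $\mathbb C_+$. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix function $k$ on $\mathbb R_{\ge0}$, $\|k\|_p$ is the $\mathcal L^p$-norm of $\|k(\cdot)\|_F$, and $\hat k$ is the Laplace transform. A rational matrix has *degree at most $D$* if its entries have a common denominator of degree at most $D$. Integrals without limits extend over $\mathbb R_{\ge 0}$. The letter $C$ denotes absolute constants, which may change from line to line.

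### 1.1. System class

We consider systems with strict relative degree $r$ and no zeros on the imaginary axis, written in Byrnes–Isidori form as in [1]:

$$
\begin{aligned}
y^{(r)}&=\sum_{i=1}^rR_iy^{(i-1)}+S_1\eta_1+S_2\eta_2+\Gamma u+d_y,\\
\dot\eta_1&=Q_1\eta_1+P_1y+d_{\eta_1},\\
\dot\eta_2&=Q\eta_2+Py+Ed .
\end{aligned}\tag{1}
$$

Here $u(t),y(t)\in\mathbb R^m$, the matrix $\Gamma$ is invertible and $Q_1$ is Hurwitz. The eigenvalues of $Q\in\mathbb R^{n\times n}$ lie in $\mathbb C_+$ and are the unstable zeros. We assume that $(Q,P)$ is controllable, which is necessary for stabilizability of (1).

The disturbances $d_y$ and $d_{\eta_1}$ are arbitrary bounded functions. The matrix $E\in\mathbb R^{n\times q}$ has rank $q\geq 1$, and $d$ belongs to the closed unit ball $\mathcal D$ of $\mathcal L^\infty(\mathbb R_{\ge0}\to\mathbb R^q)$. Under (A3), the term $Ed$ would be absent.

### 1.2. Control objective

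The parameters of (1) and the reference signal $y_{\rm ref}\in\mathcal W^{r,\infty}(\mathbb R_{\ge0}\to\mathbb R^m)$ are known. Given $\rho>0$, the error $e=y-y_{\rm ref}$ should satisfy $\|e(t)\|<\rho$ for all $t\ge0$ and all $d\in\mathcal D$. The state and the input should remain bounded.

As in [1], we use the bounded solution

$$\eta_{\rm ref}(t)=-\int \mathrm e^{-Qs}Py_{\rm ref}(t+s)\,ds$$

of $\dot\eta_{\rm ref}=Q\eta_{\rm ref}+Py_{\rm ref}$. To isolate the effect of the disturbance, we let the system start on the reference trajectory, that is,

$$\eta_2(0)=\eta_{\rm ref}(0),\qquad e(0)=\dots=e^{(r-1)}(0)=0.$$

Then $\xi=\eta_2-\eta_{\rm ref}$ satisfies

$$\dot\xi=Q\xi+Pe+Ed,\qquad \xi(0)=0.\tag{2}$$

### 1.3. Organization of the present paper

Section 2 expresses the optimal radii in terms of (2). Section 3 contains the lower bound and the matching upper bound for real zeros. Section 4 treats arbitrary unstable zeros, and Section 5 concludes.

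## 2. Achievable funnel radii

For bounded $e$ and $d$, the solution of (2) is bounded if, and only if,

$$\int \mathrm e^{-Qt}\big(Pe(t)+Ed(t)\big)\,dt=0.\tag{3}$$

Every bounded solution of the differential equation in (2) satisfies

$$\xi(t)=-\int \mathrm e^{-Qs}\big(Pe(t+s)+Ed(t+s)\big)\,ds.\tag{4}$$

A *strategy* is a map $\mathcal S:\mathcal D\to\mathcal L^\infty(\mathbb R_{\ge0}\to\mathbb R^m)$ such that $e=\mathcal Sd$ satisfies (3) for all $d$. Its *radius* is $\sup_d\|\mathcal Sd\|_\infty$. It is *causal* if, for every $t$, the restriction of $\mathcal Sd$ to $[0,t)$ depends only on the restriction of $d$ to $[0,t)$.

For a finite $\mathbb R^{m\times q}$-valued measure $k$ on $\mathbb R_{\ge 0}$, and in particular for an integrable function, set

$$\mathcal J(k)=\int \mathrm e^{-Qt}P\,dk(t).$$

By Fubini's theorem, $d\mapsto-k*d$ is a causal strategy if $\mathcal J(k)=E$. We call such strategies *linear*. Their radius is at most the total variation of $k$. Let

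$$\rho_0\le\rho_{\rm c}\le\rho_{\rm lin}$$

be the infima of the radii of all strategies, of the causal ones and of the linear ones, respectively.

**Lemma 2.1.** *We have*

$$\rho_0=\max_{v\ne0}\ \frac{\int\|E^\top \mathrm e^{-Q^\top t}v\|\,dt}{\int\|P^\top \mathrm e^{-Q^\top t}v\|\,dt}.\tag{5}$$

*Proof.* Let $\mathcal R_P=\{\int \mathrm e^{-Qt}Pe(t)\,dt:\|e\|_\infty\le1\}$, and define $\mathcal R_E$ likewise. These sets are convex and symmetric, and they are compact by weak-$*$ compactness. By (3), $\rho_0$ is the least $\rho$ with $\mathcal R_E\subseteq\rho\mathcal R_P$. The two integrals in (5) are the support functions of the two sets. The denominator is positive by controllability. $\square$

Strategies treat the error as an input. The next result shows that they nevertheless describe the original problem. Its proof uses an output redefinition in the spirit of [12].

**Proposition 2.2.** *If $\rho>\rho_{\rm c}$, then the control objective is achieved by a causal controller which measures $y,\dots,y^{(r-1)}$ and $\eta_2$. If $\rho<\rho_{\rm c}$, then no causal controller achieves it, even if the full state and the current disturbances are measured. For controllers which know $d$ in advance, the same holds with $\rho_0$ in place of $\rho_{\rm c}$.*

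*Proof.* For fixed $d_y$, $d_{\eta_1}$ and $\eta_1(0)$, a successful controller defines a strategy of radius at most $\rho$. This strategy is causal if the controller is. The negative statements follow.

Conversely, let $\mathcal S$ have radius less than $\rho$. Let $\chi$ be a smooth probability density supported in $(0,\tau)$, and set $T_\chi=\int \mathrm e^{-Qt}\chi(t)\,dt$. By controllability, $\mathcal J$ maps the smooth kernels with compact support in $(0,\infty)$ onto $\mathbb R^{n\times q}$. A fixed linear right inverse provides such a kernel $k$ with $\mathcal J(k)=(I-T_\chi)E$, and $\|k\|_1\to0$ as $\tau\to0$. Set

$$e_*=\chi*\mathcal Sd-k*d.$$

Then $e_*$ satisfies (3), so the corresponding solution $\xi_*$ of (2) is bounded. All derivatives of $e_*$ are bounded and vanish at $t=0$. For small $\tau$ we have $\sup_d\|e_*\|_\infty<\rho$.

Since $E$ is injective, (2) determines the past of $d$ from the measurements. Hence $\xi_*$, $e_*$ and the derivatives of $e_*$ are available to the controller if $\mathcal S$ is causal, or if $d$ is known in advance.

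Choose $F$ such that $Q+PF$ is Hurwitz, and define $z=\xi-\xi_*$ and $w=e-e_*-Fz$. Then

$$\dot z=(Q+PF)z+Pw,\qquad z(0)=0.$$

With output $w$ and input $\Gamma u$, system (1) has strict relative degree $r$, high-frequency gain $I$ and bounded disturbances. Its internal dynamics, with state $(\eta_1,z)$, are stable. The signals $w,\dots,w^{(r-1)}$ are available and vanish at $t=0$.

For such a system and any $\delta>0$, the funnel controller of [2, Thm. 3.1] with constant funnel functions $1/\delta$ yields a global solution with bounded signals and $\|w(t)\|<\delta$. Therefore $e-e_*=w+Fz$ is uniformly as small as desired. $\square$

This is an existence result, and it uses exact parameters and exact measurements. The lower bound below holds even under these favorable conditions.

## 3. The exact factor for real zeros

Let $0<\lambda_1<\dots<\lambda_n$ and $c_1,\dots,c_n>0$. We consider the following instance of (2), with $m=q=1$:

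$$\dot\xi_j=\lambda_j\big(\xi_j+e+(-1)^jc_j\,d\big),\qquad j=1,\dots,n.\tag{6}$$

For example, (6) together with $\dot e=\sum_j\xi_j+u$ is a system (1) with $r=1$ and $y_{\rm ref}=0$.

The disturbance constructed below switches sign once for each zero after the first, passing from slow to fast time scales. Each switch occurs while the controller is still compensating for the previous ones. The mechanism resembles the growth of martingale transforms in $\mathcal L^\infty$.

**Lemma 3.1.** *For (6) we have $\rho_{\rm c}\ge c_1+2(c_2+\dots+c_n)$.*

*Proof.* For bounded $f$ define the continuous functions

$$(A_jf)(t)=\lambda_j\int \mathrm e^{-\lambda_js}f(t+s)\,ds.$$

With $\theta=\lambda_j/\lambda_{j+1}\in(0,1)$, the resolvent identity reads

$$A_j=\theta A_{j+1}+(1-\theta)A_jA_{j+1}.$$

Thus $(A_jf)(t)$ is an average of the values of $A_{j+1}f$ on $[t,\infty)$. Consequently,

$$\forall\,t\ge0\ \ \exists\,t'\ge t:\quad (A_{j+1}f)(t')\ge(A_jf)(t).\tag{7}$$

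Equation (4) becomes

$$\xi_j=-A_je-(-1)^jc_jA_jd.\tag{8}$$

Let $\mathcal S$ be a causal strategy. We construct times $t_j$ and disturbances $d_j\in\mathcal D$ such that, with $e_j=\mathcal Sd_j$,

$$d_j=(-1)^{j+1}\ \text{ on }[t_j,\infty),\qquad (A_je_j)(t_j)\ge c_1+2(c_2+\dots+c_j).$$

Take $t_1=0$ and $d_1=1$. Then $\xi_1(0)=0$ and (8) give $(A_1e_1)(0)=c_1$.

Given $t_j$ and $d_j$, use (7) to choose $t_{j+1}\ge t_j$ with

$$(A_{j+1}e_j)(t_{j+1})\ge(A_je_j)(t_j).$$

Let $d_{j+1}$ equal $d_j$ before $t_{j+1}$ and $-d_j$ from $t_{j+1}$ on. By causality, both disturbances produce the same state at time $t_{j+1}$. Evaluating its component $\xi_{j+1}$ by (8) in both cases gives

$$-(A_{j+1}e_j)(t_{j+1})-c_{j+1}=-(A_{j+1}e_{j+1})(t_{j+1})+c_{j+1}.$$

Hence $(A_{j+1}e_{j+1})(t_{j+1})\ge(A_je_j)(t_j)+2c_{j+1}$, which completes the induction. Finally, $\|e_n\|_\infty\ge(A_ne_n)(t_n)$. $\square$

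A clairvoyant controller can treat well separated time scales independently. The underlying fact, that lacunary exponentials behave like functions with disjoint supports, is classical [13].

**Theorem 3.2.** *Let $\mu>16$, and consider (6) with $\lambda_j=\mu^j$ and $c_j=1$. Then*

$$\rho_{\rm c}\ge2n-1,\qquad 1\le\rho_0\le\big(1-4\mu^{-1/2}\big)^{-1}.$$

*Proof.* The first inequality is Lemma 3.1. A coordinate vector $v$ in (5) gives $\rho_0\ge1$.

Let $p_j(t)=\lambda_j\mathrm e^{-\lambda_jt}$. The intervals $I_j=[\mu^{-j-1/2},\mu^{-j+1/2})$ are disjoint. The mass of $p_j$ outside $I_j$ is at most

$$\mu^{-1/2}+\mathrm e^{-\sqrt\mu}\le2\mu^{-1/2}=:\delta.$$

The denominator in (5) therefore satisfies

$$\int\Big|\sum_jv_jp_j\Big|\ \ge\ \sum_j\int_{I_j}\Big(|v_j|p_j-\sum_{l\ne j}|v_l|p_l\Big)\ \ge\ (1-2\delta)\sum_j|v_j|.$$

The numerator is at most $\sum_j|v_j|$. $\square$

**Remark 3.3.** Consider the system of Theorem 3.2.

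(i) A wide initial funnel does not help. Suppose that a causal controller keeps $e$ and $\xi$ bounded for all $d\in\mathcal D$, from an arbitrary initial state. Fix $T\geq0$ and let $d=0$ on $[0,T)$. If $\xi_1(T)\le0$, then the continuation $d=1$ gives $(A_1e)(T)\ge1$ by (8), and the induction can start at $t_1=T$. Otherwise, reverse all signs. Hence no funnel whose radius has limit superior below $2n-1$ can be guaranteed.

(ii) Suppose that the controller sees $d$ up to time $t+h$. Restricting to disturbances which vanish on $[0,h]$ and shifting them in (3), we obtain a causal strategy with $\mathrm e^{-Qh}E$ in place of $E$. By Lemma 3.1, the radius is at least $\mathrm e^{-\lambda_1h}+2\sum_{j\ge2}\mathrm e^{-\lambda_jh}$.

(iii) If the signs $(-1)^j$ are deleted from (6), then $e=-d$ is a strategy and all three radii equal $1$. Thus the signs hardly affect $\rho_0$ for large $\mu$, but they increase $\rho_{\rm c}$ by a factor of at least $2n-1$.

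We now show that this example is extremal. The idea is to differentiate the optimal clairvoyant response to a step. The number of its switches is bounded as in Feldbaum's theorem on time-optimal control, see [15].

**Theorem 3.4.** *Let $m=q=1$, and let all eigenvalues of $Q$ be real. Then*

$$\rho_{\rm c}\le\rho_{\rm lin}\le(2n-1)\rho_0.$$

*The bound is achieved by a linear strategy consisting of at most $n$ delays. For every $n$, the constant in $\rho_{\rm c}\le(2n-1)\rho_0$ is optimal.*

*Proof.* Let $c$ be the least number with $Q^{-1}E\in c\,\mathcal R_P$. The disturbance $d=1$ shows that $Q^{-1}E\in\mathcal R_E$, so $0<c\le\rho_0$. Choose $f$ with

$$\|f\|_\infty\le c,\qquad \int \mathrm e^{-Qt}Pf(t)\,dt=Q^{-1}E.$$

The point $Q^{-1}E$ lies on the boundary of $c\,\mathcal R_P$. Let $v\neq0$ be an outer normal there, and set $p(t)=v^\top \mathrm e^{-Qt}P$. Then $\int pf=c\int|p|$.

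By controllability, $p$ is not identically zero. It solves a linear differential equation of order $n$ with constant coefficients and real characteristic roots. By Rolle's theorem it has at most $n-1$ zeros. Hence $f=c\operatorname{sign}p$ almost everywhere, and $f$ is a step function with at most $n-1$ switches.

Write $f(t)=k([0,t])$. The measure $k$ has an atom of modulus $c$ at $0$ and at most $n-1$ further atoms of modulus $2c$. Fubini's theorem gives $Q^{-1}E=Q^{-1}\mathcal J(k)$. Thus $d\mapsto-k*d$ is a strategy of radius at most $(2n-1)c$.

Optimality follows from Theorem 3.2 as $\mu\to\infty$. $\square$

## 4. Arbitrary unstable zeros

For complex zeros, the number of switches is not bounded in terms of $n$, so the preceding argument fails. Instead, we first treat zeros with comparable real parts by Hilbert space methods. We then join the resulting kernels. The rank condition on $E$ is not used in this section.

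The radii do not depend on the coordinates of $\xi$. We choose coordinates in which $\int \mathrm e^{-Qt}PP^\top \mathrm e^{-Q^\top t}dt=I$. Then $Q+Q^\top=PP^\top$. In particular $\|\mathrm e^{-Qt}\|\le1$, and for all $T\ge 0$

$$
\begin{aligned}
\int_T^\infty \mathrm e^{-Qt}PP^\top \mathrm e^{-Q^\top t}dt&=\mathrm e^{-QT}\mathrm e^{-Q^\top T},\\
\int_T^\infty \mathrm e^{-Q^\top t}PP^\top \mathrm e^{-Qt}dt&=\mathrm e^{-Q^\top T}\mathrm e^{-QT}.
\end{aligned}\tag{9}
$$

We begin with a simple version of a resolvent estimate of Davies and Simon [9].

**Lemma 4.1.** *Let $A$ be a square matrix of size at most $n$ with $A+A^*\ge0$, whose eigenvalues have real part at least $\alpha>0$. Then, for $\operatorname{Re}z\ge0$ and all $x$,*

$$\|(A+z)^{-1}\|\le\frac{3n}{\alpha},\qquad \int\|\mathrm e^{-At}x\|^2dt\le\frac{8n^2}{\alpha}\|x\|^2.$$

*Proof.* The matrix $R=(A+z)^{-1}$ satisfies $R+R^*\ge0$. In a Schur basis, its diagonal part has norm at most $1/\alpha$. Its strictly triangular part has norm at most

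$$\|R+R^*\|_F\le\operatorname{tr}(R+R^*)\le2n/\alpha.$$

This proves the first estimate. Next,

$$(A+\mathrm i\omega)^{-1}=\big(I+\alpha(A+\mathrm i\omega)^{-1}\big)(A+\alpha+\mathrm i\omega)^{-1}.$$

By Plancherel's theorem and $\|\mathrm e^{-At}\|\le1$, the integral is at most $(1+3n)^2\|x\|^2/(2\alpha)$. $\square$

Set $U(t)=P^\top \mathrm e^{-Q^\top t}P$. For $X\in\mathbb R^{n\times q}$ define the norm

$$|X|=\sup\Big\{\Big\|\int \mathrm e^{-Qt}Xf(t)\,dt\Big\|_F:\ f\text{ scalar},\ \|f\|_2\le1\Big\}.$$

**Lemma 4.2.** *The following statements hold.*

1. *$\|U\|_1\le2n$. If the eigenvalues of $Q$ have real parts in $[\alpha,K\alpha]$, then also $\|U\|_1\le4+\sqrt{n\log(16n^4K)}$.*
2. *$|E|\le2\|U\|_1\,\rho_0$.*
3. *$|\mathcal J(k)|\le\sup_\omega\|\hat k(\mathrm i\omega)\|_F$ for every integrable $k$.*
4. *Every $X$ equals $\mathcal J(k)$ for some $k$ with $\|k\|_1\le4n^2|X|$.*

*Proof.* 1. As in [11], factor $U(2t)=(P^\top \mathrm e^{-Q^\top t})(\mathrm e^{-Q^\top t}P)$. The Cauchy–Schwarz inequality and (9) give

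$$\int_{2T}^\infty\|U(t)\|_F\,dt\le2\|\mathrm e^{-QT}\|_F^2.$$

For $T=0$ this is the first bound. For $T=8n^3/\alpha$ the right-hand side is at most $2$, by Lemma 4.1 and because $\|\mathrm e^{-Qt}\|_F$ is non-increasing.

Since $\|U(t)\|_F\le\|P\|_F^2=2\operatorname{tr}Q\le2nK\alpha$, the interval $[0,1/(nK\alpha)]$ also contributes at most $2$. Finally, (9) yields

$$\int t\|U(t)\|_F^2\,dt=\iint\|U(t+s)\|_F^2\,ds\,dt=n.$$

By Cauchy–Schwarz, the remaining interval contributes at most $\sqrt{n\log(16n^4K)}$.

2. Write $h_X(t)=P^\top \mathrm e^{-Qt}X$, so that $\|h_X\|_2=\|X\|_F$ by (9). If $Z=\int \mathrm e^{-Qs}Ef(s)\,ds$, then $h_Z(t)=\int h_E(t+s)f(s)\,ds$. Young's inequality gives $|E|\le\|h_E\|_1$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$. Taking $v=P\zeta$ in (5), we obtain

$$\int\|h_E(t)^\top\zeta\|\,dt\le\rho_0\int\|U(t)\zeta\|\,dt.$$

For every matrix $B$, the singular value decomposition and Jensen's inequality give $\sqrt{2/\pi}\,\|B\|_F\le\mathbb E\|B\zeta\|\le\|B\|_F$. Taking expectations yields $\|h_E\|_1\le2\rho_0\|U\|_1$.

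3. We have $\int \mathrm e^{-Qt}\mathcal J(k)f(t)\,dt=\int \mathrm e^{-Qt}P(k*f)(t)\,dt$. By (9), its Frobenius norm is at most $\|k*f\|_2$. Now apply Plancherel's theorem.

4. Let $k(t)=P^\top \mathrm e^{-Q^\top t}X$. By (9), $\mathcal J(k)=X$ and $k(t)=\int U(t+s)h_X(s)\,ds$. Thus $\|k\|_1\le2n\|h_X\|_1$. Factoring $h_X(2t)$ as in part 1 gives

$$\|h_X\|_1\le2\sqrt n\,\Big(\int\|\mathrm e^{-Qt}X\|_F^2\,dt\Big)^{1/2}.$$

The last factor is the Hilbert–Schmidt norm of $f\mapsto\int \mathrm e^{-Qt}Xf(t)\,dt$. This operator has norm $|X|$, and its rank is at most $n$ by the Cayley–Hamilton theorem. So the factor is at most $\sqrt n\,|X|$. $\square$

The next kernel comes from the central $\mathcal H^\infty$ state feedback [10], applied with a stability margin.

**Lemma 4.3.** *Let $\rho_0\le1$, and let the eigenvalues of $Q$ have real parts in $[\alpha,K\alpha]$. Set $\beta=\alpha/(32n^2)$. Then there is a kernel $k$ with $\mathcal J(k)=E$ such that $\hat k$ is strictly proper and rational of degree at most $n$. It has no poles in $\operatorname{Re}s\ge-\beta$, and in this half-plane*

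$$\|\hat k(s)\|_F\le\min\Big\{8n,\ C\sqrt{n\log(2nK)}\Big\}.$$

*Proof.* We work in the Hilbert space $\mathbb R^{n\times q}$ with the Frobenius norm. The matrices $Q$ and $P$ act by left multiplication. We regard $E$ as a map from $\mathbb R$ into this space, with adjoint $E^*$. Set $g=4\|U\|_1$, $Q_\beta=Q+\beta I$ and

$$Y=\int \mathrm e^{-Q_\beta t}\big(PP^\top-g^{-2}EE^*\big)\mathrm e^{-Q_\beta^\top t}\,dt.$$

By $\mathrm e^{-2\beta t}\ge1-2\beta t$, equation (9) and Lemma 4.1, every $v\in\mathbb R^n$ satisfies

$$\int \mathrm e^{-2\beta t}\|P^\top \mathrm e^{-Q^\top t}v\|^2dt\ \ge\ \|v\|^2-2\beta\int\|\mathrm e^{-Q^\top t}v\|^2dt\ \ge\ \tfrac12\|v\|^2.$$

The term subtracted in $Y$ has norm at most $g^{-2}|E|^2\le\frac14$, by Lemma 4.2. Hence $Y>0$.

Let $A=Q_\beta-PP^\top Y^{-1}$. The Lyapunov equation for $Y$ gives

$$AY+YA^*=-PP^\top-g^{-2}EE^*.$$

Since $(A,P)$ is controllable, $A$ is Hurwitz. Define

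$$b(t)=P^\top Y^{-1}\mathrm e^{At}E,\qquad k(t)=\mathrm e^{-\beta t}b(t).$$

The derivative of $\mathrm e^{-Q_\beta t}\mathrm e^{At}E$ is $-\mathrm e^{-Qt}Pk(t)$, so $\mathcal J(k)=E$.

Along $\dot z=Az+Ef$, completing the square gives

$$\tfrac{d}{dt}\langle z,Y^{-1}z\rangle\le g^2f^2-\|P^\top Y^{-1}z\|_F^2.$$

Thus $\|\hat b(s)\|_F\le g$ for $\operatorname{Re}s\ge0$. Since $\hat k(s)=\hat b(s+\beta)$, the claimed bound follows from Lemma 4.2.

Finally, $Y^{-1}AY=-Q_\beta^\top-g^{-2}Y^{-1}EE^*$ leaves the span of the matrices $(Q^\top)^jY^{-1}E$, $j\ge0$, invariant. This span has dimension at most $n$, which bounds the degree. $\square$

**Lemma 4.4.** *Let $\hat h$ be strictly proper and rational of degree at most $D$. Suppose that it has no poles and satisfies $\|\hat h(s)\|_F\le G$ in $\operatorname{Re}s\ge-\beta$, where $\beta>0$. If $\|h\|_2^2\le K\beta G^2$ with $K\ge1$, then*

$$\|h\|_1\le G\Big(1+\sqrt{D(1+\log K)}\Big).$$

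*Proof.* The Hankel operator with kernel $\mathrm e^{\beta t}h(t)$, acting on scalar functions, has rank at most $D$ and norm at most $G$. Computing its Hilbert–Schmidt norm gives

$$\int t\,\mathrm e^{2\beta t}\|h(t)\|_F^2\,dt\le DG^2.$$

Let $t_0=1/(K\beta)$. By Cauchy–Schwarz, the interval $[0,t_0]$ contributes at most $G$ to $\|h\|_1$. On $[t_0,\infty)$, apply Cauchy–Schwarz with $\int_{t_0}^\infty \mathrm e^{-2\beta t}t^{-1}dt\le1+\log K$. $\square$

These estimates depend on the spread $K$ of the real parts, which may be arbitrarily large. We remove this dependence by an analytic partition of unity, a device known from work of Bourgain [5]. Ours is built from notch filters arranged in a binary tree, so that each zero enters only $O(1+\log n)$ filters.

**Theorem 4.5.** *There is an absolute constant $C$ such that every system of Section 1.1 satisfies*

$$\rho_{\rm c}\le\rho_{\rm lin}\le C\,n\,(1+\log n)^{7/2}\,\rho_0.$$

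*Proof.* By scaling $E$ we may assume $\rho_0=1$. Set $L=1+\log n$ and $M=200n^5$. We construct $k$ with $\mathcal J(k)=E$ and $\|k\|_1\le CnL^{7/2}$.

*Step 1: Local solutions.* Let $\sigma_1<\dots<\sigma_p$ be those integer powers of $M$ for which the strip $\sigma_i/M<\operatorname{Re}\lambda\le\sigma_i$ contains an eigenvalue of $Q$. Let $\Lambda_i$ list the eigenvalues in this strip, with multiplicities.

Apply to (2) the spectral projection for the wider strip $\sigma_i/M<\operatorname{Re}\lambda\le M\sigma_i$. Its rank $\nu_i$ satisfies $\nu_i\ge|\Lambda_i|$ and $\sum_i\nu_i\le2n$. The projected system is controllable, and its clairvoyant radius is at most $1$.

The conclusion of Lemma 4.3 does not depend on coordinates, so we may apply it to the projected system. With $\beta_i=\sigma_i/(32n^2M)$, it yields a kernel $k_i$ such that $\hat k_i$ has degree at most $\nu_i$ and

$$\|\hat k_i(s)\|_F\le\min\big\{8n,\ C\sqrt{\nu_iL}\big\}\quad\text{for }\operatorname{Re}s\ge-\beta_i.\tag{10}$$

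The projection annihilates $X_i=E-\mathcal J(k_i)$. Hence $X_i=X_i^-+X_i^+$, where the columns of $X_i^-$ lie in the spectral subspace of $\Lambda_1,\dots,\Lambda_{i-1}$. The columns of $X_i^+$ lie in the spectral subspace $V_i$ for $\operatorname{Re}\lambda>M\sigma_i$. By Lemma 4.2 and (10),

$$|X_i|\le4n+8n=12n.\tag{11}$$

*Step 2: Notch filters.* For an interval $N\subseteq\{1,\dots,p\}$ with $i=\max N$, define the real rational function

$$a_N(s)=\prod_{j\in N}\prod_{\lambda\in\Lambda_j}\frac{s-\lambda}{s+\bar\lambda+2\sigma_i}.$$

For $\operatorname{Re}s\ge-\sigma_i$, each factor has modulus at most $1$ and equals $1-2(\operatorname{Re}\lambda+\sigma_i)/(s+\bar\lambda+2\sigma_i)$. In this half-plane, therefore,

$$|1-a_N(s)|\le\sum_\lambda\frac{4\sigma_i}{|s+\bar\lambda+2\sigma_i|}\le\sum_\lambda\frac{4\sigma_i}{|s-\lambda|}.\tag{12}$$

The first of these inequalities implies

$$\frac1{2\pi}\int_{\mathbb R}|1-a_N(\mathrm i\omega)|^2d\omega\le4n^2\sigma_i.\tag{13}$$

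Evaluated at $Q$, each factor is a contraction, because

$$\|(Q+\bar\lambda+2\sigma_i)x\|^2-\|(Q-\lambda)x\|^2=4(\operatorname{Re}\lambda+\sigma_i)\operatorname{Re}\langle(Q+\sigma_i)x,x\rangle\ge0.$$

Applying Lemma 4.1 to the restriction of $Q$ to $V_i$, we obtain

$$\|a_N(Q)\|\le1,\qquad\big\|(I-a_N(Q))|_{V_i}\big\|\le12n^2/M.\tag{14}$$

*Step 3: A partition of unity.* Bisect $\{1,\dots,p\}$ repeatedly until singletons remain. This gives a binary tree of intervals with at most $2n$ nodes and at most $CL$ levels. The children of a node $N$ are denoted by $N'$ and $N''$, where $N'$ contains the smaller indices. Set

$$b_N=\begin{cases}1-a_N,&N\text{ a leaf},\\ a_{N'}a_{N''}-a_N,&\text{otherwise}.\end{cases}$$

Let $\Psi_{N,j}=0$ for $j\notin N$ and $\Psi_{\{j\},j}=b_{\{j\}}$. For the other nodes define

$$\Psi_{N,j}=\Psi_{N',j}+a_{N'}\Psi_{N'',j}+\delta_{j,\max N}\,b_N,$$

where $\delta_{j,l}$ is the Kronecker symbol. By induction,

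$$\sum_j\Psi_{N,j}=1-a_N,\qquad\Psi_{N,j}=\sum_{H\subseteq N,\ \max H=j}c_{N,H}\,b_H.\tag{15}$$

Here $H$ runs through nodes. The function $c_{N,H}$ is the product of the notch filters of certain nodes which partition $\{l\in N:l<\min H\}$.

We claim that

$$\Sigma_N(s):=\sum_j|\Psi_{N,j}(s)|\le CL\quad\text{for }\operatorname{Re}s\ge-\sigma_{\min N}.\tag{16}$$

For a leaf, $\Sigma_N\le2$. For any other node,

$$\Sigma_N\le\Sigma_{N'}+|a_{N'}|\,\Sigma_{N''}+2,$$

and (15) gives the crude bound $\Sigma_{N''}\le4n$. We distinguish two cases.

If $|a_{N'}(s)|\le1/(4n)$, then $\Sigma_N(s)\le\Sigma_{N'}(s)+3$.

Otherwise, every factor of $a_{N'}(s)$ has modulus greater than $1/(4n)$. With $i=\max N'$, its denominator has modulus at least $\sigma_i$. So $|s-\lambda|\ge\sigma_i/(4n)$ for all zeros $\lambda$ of $a_{N'}$. For nodes $H\subseteq N'$ with $\max H<i$, inequality (12) now gives $|1-a_H(s)|\le16n^2/M$, and hence $|b_H(s)|\le48n^2/M$. It follows that

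$$\sum_{j<i}|\Psi_{N',j}(s)|\le96n^3/M\le\tfrac12.$$

The first identity in (15) then gives $|\Psi_{N',i}(s)|\le\frac52$. Thus $\Sigma_{N'}(s)\le3$ and $\Sigma_N(s)\le\Sigma_{N''}(s)+5$.

In both cases the bound grows by at most $5$ per level, which proves (16).

*Step 4: The norm of the combined kernel.* Define

$$\hat\kappa_N=\sum_j\Psi_{N,j}\hat k_j,\qquad \nu_N=\sum_{j\in N}\nu_j.$$

By (10) and (16), $\|\hat\kappa_N(s)\|_F\le CL^{3/2}\sqrt{\nu_N}$ for $\operatorname{Re}s\ge-\beta_{\min N}$. A common denominator of $\hat\kappa_N$ is the product of the denominators of the $\hat k_j$ with $j\in N$ and of the $a_H$ for nodes $H\subseteq N$. Its degree is at most $CL\nu_N$.

If $N$ is not a leaf, let $i=\max N$ and $i'=\max N'$. The recursion of Step 3 can be written as

$$\hat\kappa_N=\hat\kappa_{N'}+\hat\kappa_{N''}+(a_{N'}-1)\big(\hat\kappa_{N''}+a_{N''}\hat k_i\big)+(a_{N''}-a_N)\hat k_i.$$

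We apply Lemma 4.4 to the third term with $\beta=\beta_{i'}$, and to the fourth with $\beta=\beta_i$. By (13) and Plancherel's theorem, in both cases we may take

$$G=CL^{3/2}\sqrt{\nu_N},\qquad D=CL\nu_N,\qquad K=512n^4M.$$

Since $\log K\le CL$, this gives

$$\|\kappa_N\|_1\le\|\kappa_{N'}\|_1+\|\kappa_{N''}\|_1+CL^{5/2}\nu_N.$$

For a leaf $N=\{i\}$ we have $\hat\kappa_N=(1-a_N)\hat k_i$, and the same lemma gives $\|\kappa_N\|_1\le CL^{5/2}\nu_N$. On each level of the tree, the numbers $\nu_N$ sum to at most $2n$. Hence the kernel $\kappa$ at the root satisfies

$$\|\kappa\|_1\le CnL^{7/2}.\tag{17}$$

*Step 5: The remainder.* Write $\Psi_j$ for the functions at the root. The notch filter of the root annihilates $Q$ by the Cayley–Hamilton theorem, so $\sum_j\Psi_j(Q)=I$. By Fubini's theorem, $\mathcal J(\kappa)=\sum_j\Psi_j(Q)\mathcal J(k_j)$.

By (15), $\Psi_j$ vanishes on $\Lambda_1,\dots,\Lambda_{j-1}$, with multiplicities. Therefore

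$$X:=E-\mathcal J(\kappa)=\sum_j\Psi_j(Q)X_j=\sum_j\Psi_j(Q)X_j^+.$$

Functions of $Q$ commute with $\mathrm e^{-Qt}$, and $V_j$ is invariant under $\mathrm e^{-Qt}$. So the estimates (14) carry over to the norm $|\cdot|$.

For $a=a_{\{1,\dots,j\}}$ we have $a(Q)X_j=a(Q)X_j^+$. Together with (14) and (11), this yields

$$|X_j^+|\le2\,|a(Q)X_j^+|\le2\,|X_j|\le24n.$$

By (14), each term of $\Psi_j$ in (15), evaluated at $Q$, has norm at most $36n^2/M$ on $V_j$. Summed over all $j$, there are at most $2n$ such terms. Hence

$$|X|\le2n\cdot\frac{36n^2}{M}\cdot24n\le\frac9n.$$

By Lemma 4.2, there is a kernel $k_0$ with $\mathcal J(k_0)=X$ and $\|k_0\|_1\le36n$. Then $k=\kappa+k_0$ satisfies $\mathcal J(k)=E$, and (17) completes the proof. $\square$

## 5. Conclusion

We have quantified how far the tracking result of [1] extends when the disturbance reaches the unstable internal dynamics. For the systems of Section 1.1, started on the reference trajectory, formula (5) gives the narrowest constant funnel of a clairvoyant controller. With $n$ unstable zeros, the worst ratio between the causal and the clairvoyant radius lies between $2n-1$ and $Cn(1+\log n)^{7/2}$. For one output, one disturbance and real unstable zeros, it is exactly $2n-1$. The lower bound is not affected by additional measurements of the present or by more elaborate feedback laws.

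We do not know whether the logarithmic factor can be removed, or whether the bound $2n-1$ holds for all systems of this class.

## References

[1] T. Berger, Tracking with prescribed performance for linear non-minimum phase systems, *Automatica* 115 (2020); arXiv:1912.02033.

[2] T. Berger, H. H. Lê, T. Reis, Funnel control for nonlinear systems with known strict relative degree, *Automatica* 87 (2018).

[3] T. Berger, S. Drücker, L. Lanza, T. Reis, R. Seifried, Tracking control for underactuated non-minimum phase multibody systems, arXiv:2010.01010.

[4] T. Berger, A. Ilchmann, E. P. Ryan, Funnel control – a survey, arXiv:2310.03449.

[5] J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$, *Acta Math.* 152 (1984).

[6] S. Boyd, J. Doyle, Comparison of peak and RMS gains for discrete-time systems, *Systems Control Lett.* 9 (1987).

[7] M. A. Dahleh, J. B. Pearson, $L^1$-optimal compensators for continuous-time systems, *IEEE Trans. Automat. Control* 32 (1987).

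[8] M. A. Dahleh, J. S. Shamma, Rejection of persistent bounded disturbances: nonlinear controllers, *Systems Control Lett.* 18 (1992).

[9] E. B. Davies, B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, *J. Approx. Theory* 141 (2006).

[10] J. C. Doyle, K. Glover, P. P. Khargonekar, B. A. Francis, State-space solutions to standard $H_2$ and $H_\infty$ control problems, *IEEE Trans. Automat. Control* 34 (1989).

[11] K. Glover, R. F. Curtain, J. R. Partington, Realisation and approximation of linear infinite-dimensional systems with error bounds, *SIAM J. Control Optim.* 26 (1988).

[12] S. Gopalswamy, J. K. Hedrick, Tracking nonlinear non-minimum phase systems using sliding control, *Internat. J. Control* 57 (1993).

[13] V. I. Gurariy, V. I. Matsaev, Lacunary power sequences in the spaces $C$ and $L_p$, *Izv. Akad. Nauk SSSR Ser. Mat.* 30 (1966).

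[14] L. Lanza, Output feedback control with prescribed performance via funnel pre-compensator, arXiv:2202.06791.

[15] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, 1962.

[16] D. Sarason, Generalized interpolation in $H^\infty$, *Trans. Amer. Math. Soc.* 127 (1967).

[17] J. S. Shamma, Optimization of the $\ell^\infty$-induced norm under full state feedback, *IEEE Trans. Automat. Control* 41 (1996).

[18] A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, *IEEE Trans. Automat. Control* 40 (1995).
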